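# Functionals of Gasser–Müller estimators: the optimal order of the remainder

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider functionals of smoothness $\nu\in[2,3]$ on the Sobolev space $W_m^2$, $m\ge1$, evaluated at a regression function of known smoothness $\beta>m$. The design is fixed, with mesh $O(1/n)$, and the errors are i.i.d. with finite variance. We construct a multiscale combination of Gasser–Müller estimators whose error is a centered linear statistic plus a remainder that is, in probability, of order $n^{-4(\beta-m)/(4\beta+1)}+n^{-\nu(\beta-m)/(2\beta+1)}$. For Gaussian errors this is the exact minimax order of the root mean square remainder over these classes, whatever estimator and linear statistic are used. We also sharpen the almost sure remainder of the plug-in estimator and give conditions for consistency and asymptotic normality.

**Key words:** Nonparametric regression, Gasser–Müller estimator, smooth functionals, asymptotic linearity, minimax remainder

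## 1. Introduction

The estimation of nonlinear functionals involving derivatives is best understood for integral functionals. Integrated squared derivatives of order $m$ were treated in [3], where the critical smoothness $2m+1/4$ was found, and more general integrands in [14, 16]. Plug-in estimators were studied in [9] and, for the Gasser–Müller scheme, in [1]. The theory of general smooth functionals of a signal in $L_2$ goes back to [10, 15]. It was extended to Hilbert and Banach space models in [13, 20, 12, 5]. Estimators with small remainders are also the subject of [17], for average linear functionals, and of [6], for nonlinear functionals of a regression.

Babilua, Nadaraya, and Sokhadze [2] considered a general smooth functional $\mathfrak A$ on $W_m^2$. Their representation theorem states that $\mathfrak A(\hat a_n)-\mathfrak A(E\hat a_n)$, where $\hat a_n$ is the Gasser–Müller estimator with bandwidth $h_n$, is a linear statistic up to a remainder $O(\log n/(nh_n^{2m+2}))$. Our aim is to find out how small the remainder in such a representation can be made.

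The observations are

$$Y(t_i)=a(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The design may depend on $n$. Throughout, $0=s_0\le t_1\le s_1\le\dots\le t_n\le s_n=1$ and $\max_i(s_i-s_{i-1})\le C/n$. For $0<h\le1$ put

$$H_h(t,u)=\frac1h\,W\Big(t,\frac{t-u}h\Big),\qquad S(h)f(t)=\int_0^1H_h(t,u)f(u)\,du .$$

The Gasser–Müller estimator [8] and its mean are

$$\hat a_n=S(h_n)\sum_{i=1}^nY(t_i)\mathbf 1_{[s_{i-1},s_i)},\qquad a_n=E\hat a_n. \tag{2}$$

In [2] the kernel does not depend on its first argument. We allow this dependence in order to remove the boundary bias.

Theorem 1 keeps the estimator and assumptions of [2]. It gains a factor $h_n$ in the remainder, and it removes the logarithm for polynomially small bandwidths.

The main results are Theorems 2 and 3. Let $a$ have known smoothness $\beta>m$ and let $\mathfrak A$ have smoothness $\nu\in[2,3]$, under the conditions of Section 2. Write $\gamma=\beta-m$. We construct an estimator with a representation centered at the true value,

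$$\hat{\mathfrak A}_n-\mathfrak A(a)=\sum_{i=1}^nc_i\varepsilon_i+O_P(r_n),\qquad r_n=n^{-\frac{4\gamma}{4\beta+1}}+n^{-\frac{\nu\gamma}{2\beta+1}}, \tag{3}$$

with nonrandom weights $c_i$. For Gaussian errors we show that, in the worst case and in mean square, no estimator has a remainder of smaller order, even if the weights may depend on $a$ arbitrarily. Note that $r_n=o(n^{-1/2})$ exactly when

$$\beta>\beta^*=\max\Big\{2m+\frac14,\ \frac{2\nu m+1}{2\nu-2}\Big\}. \tag{4}$$

For designs with a continuous positive density, (4) gives a central limit theorem wherever the derivative of $\mathfrak A$ is nonzero. This derivative need not be bounded on $L_2$.

To compare (3) with earlier bounds, one must add to them the smoothing bias $h^\gamma$ and optimize over $h$. The bound of [2] then gives $(\log n/n)^{\gamma/(\beta+m+2)}$. The bounds of [12, 20, 5] are stated for i.i.d. samples. Their counterparts for a kernel estimator with one bandwidth contain the term $1/(nh^{2m+1/2})$ and give at best $n^{-\gamma/(\beta+m+1/2)}$, however smooth the functional is. By contrast,

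$$r_n\asymp n^{-\gamma/(\beta+1/2)}\quad(\nu=2),\qquad r_n\asymp n^{-\gamma/(\beta+1/4)}\quad(\nu=3).$$

The case $\nu=2$ is the class of functionals of [2].

Several ingredients are known. Taylor correction around a pilot estimator comes from [10, 15], and independent subsamples are used for it in [17, 12, 5]. Products of high frequencies are discarded in [11, 19]. The two exponents in (3) are familiar from estimation rates, the first from [3] and the second, for $m=0$, from [10, 15]. The lower bound uses hypercube mixtures as in [3], functionals with random signs as in [15, 13], and a change of measure in the spirit of [4]. To our knowledge, the new points are the attainment of $r_n$ for arbitrary smooth functionals on $W_m^2$, and the lower bound against all linear terms, which remains sharp below $n^{-1/2}$.

## 2. Representation theorems

Fix an integer $m\ge1$ and $p\in[2,\infty)$. Put

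$$\|f\|_{m,p}=\Big(\sum_{r=0}^m\|f^{(r)}\|_{L_p[0,1]}^2\Big)^{1/2},\qquad \|f\|_m=\|f\|_{m,2}\le\|f\|_{m,p}.$$

The Hilbert space $W_m^2$ has norm $\|\cdot\|_m$ and scalar product $\langle\cdot,\cdot\rangle_m$. Norms of linear and bilinear forms refer to this space. The basic case is $p=2$; the value $p=4$ is needed for integral functionals. For a random variable $Z$ we write $[Z]_q=(E|Z|^q)^{1/q}$. The letters $C,c$ denote positive constants independent of $n$.

**Conditions on $a$:**

(a1) Let $\beta>m$ and $M>0$, and let $\ell$ be the largest integer smaller than $\beta$. The function $a$ has an extension to $\mathbb R$ with $\|a^{(i)}\|_{L_p(\mathbb R)}\le M$ for $0\le i\le\ell$ and
$$\|a^{(\ell)}(\cdot+u)-a^{(\ell)}\|_{L_p(\mathbb R)}\le M|u|^{\beta-\ell},\qquad u\in\mathbb R.$$

This class is denoted by $\Sigma$. It contains a Hölder ball of order $\beta$ and, for $p=2$, a Sobolev ball of order $\beta$.

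**Conditions on $\varepsilon_k$:**

(ε1) The sequence $\varepsilon_1,\varepsilon_2,\dots$ is i.i.d., with mean zero and variance $\sigma^2\in(0,\infty)$.

(ε2) $E|\varepsilon_1|^q<\infty$ for some $q\ge p$. For $p=q=2$ this is part of (ε1).

**Conditions on $W$:**

(w1) $W(t,v)$ has continuous derivatives up to order $m$ on $[0,1]\times\mathbb R$ and vanishes for $|v|\ge\tau$.

(w2) $W$ is infinitely differentiable and vanishes unless $t-v\in[0,1]$. For every $t$, $\int W(t,v)\,dv=1$ and $\int v^iW(t,v)\,dv=0$ for $1\le i\le\beta$.

An example is $\chi(t)W_0(v)+(1-\chi(t))W_0(-v)$. Here $W_0$ is a smooth kernel supported in $[0,1/3]$ with the required moments, and $\chi$ is smooth, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$.

**Conditions on $\mathfrak A$:**

($\mathfrak A$1) The functional $\mathfrak A:W_m^2\to\mathbb R$ has a Fréchet derivative $T_f$ at each $f$, with $\|T_0\|\le L$ and $\|T_f-T_g\|\le L\|f-g\|_m$.

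($\mathfrak A$2) For some $\nu\in[2,3]$ there are symmetric bilinear forms $B_g$, with $B_g(u,v)$ Borel in $(g,u,v)$, such that $\|B_g\|\le L$ and
$$\|T_f-T_g-B_g(f-g,\cdot)\|\le L\|f-g\|_{m,p}^{\nu-1}.$$

For $\nu=2$, condition ($\mathfrak A$2) follows from ($\mathfrak A$1) with $B_g=0$. Integration along a segment gives

$$|\mathfrak A(f)-\mathfrak A(g)-T_g(f-g)|\le L\|f-g\|_m^2, \tag{5}$$

$$|\mathfrak A(f)-\mathfrak A(g)-T_g(f-g)-\tfrac12B_g(f-g,f-g)|\le L\|f-g\|_{m,p}^\nu. \tag{6}$$

Inequality (5) is the condition of [2], with the linear part depending on the base point, as it does in the examples there. It implies ($\mathfrak A$1) with another constant: apply it to the pairs $(f+u,f)$, $(f+u,g)$, $(f,g)$ with $\|u\|_m=\|f-g\|_m$.

By (w1) and Young's inequality, for $r\le m$ and every $p\ge2$,

$$|\partial_t^rH_h(t,u)|\le Ch^{-r-1}\mathbf 1\{|t-u|\le\tau h\},\qquad \|(S(h)f)^{(r)}\|_{L_p}\le Ch^{-r}\|f\|_{L_p}. \tag{7}$$

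Hence, for a bounded linear functional $U$ on $W_m^2$, we have $US(h)f=\int\psi f$ with $\|\psi\|_{L_2}\le Ch^{-m}\|U\|$. For disjoint intervals $I_i$ of length at most $C/n$, the Cauchy–Schwarz inequality yields

$$\sum_i\big(US(h)\mathbf 1_{I_i}\big)^2\le\frac{C\|U\|^2}{nh^{2m}}. \tag{8}$$

### The plug-in estimator

Here we assume only (ε1), (w1), and ($\mathfrak A$1). Write $h=h_n$ and $v_k=S(h)\mathbf 1_{[s_{k-1},s_k)}$, so that $\hat a_n-a_n=\sum\varepsilon_kv_k$. By (7), $\|v_k\|_m\le Cn^{-1}h^{-m-1/2}$. Together with (8), this shows that for a small fixed $c$ the vectors $e_k=c\sqrt{nh^{2m+1}}\,v_k$ satisfy

$$\|e_k\|_m^2\le\frac1n,\qquad \sum_k\langle f,e_k\rangle_m^2\le h\|f\|_m^2. \tag{9}$$

We use two published inequalities.

**Pinelis's inequality** ([18, Theorem 3.4], in Bernstein and Bennett form). Let $X_k$ be independent centered vectors in a separable Hilbert space, with $\|X_k\|\le b$ and $\sum E\|X_k\|^2\le v$. Then, for $x>0$,

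$$P\Big\{\Big\|\sum X_k\Big\|\ge x\Big\}\le2\min\Big\{\exp\Big(-\frac{x^2}{2v+2bx/3}\Big),\ \Big(\frac{ev}{bx}\Big)^{x/b}\Big\}. \tag{10}$$

**Decoupling inequality** [7]. Let $X_k$ be independent real random variables and $(X_k')$ an independent copy of them. There is an absolute constant $C_0$ such that, for all real $g_{jk}$ and $x>0$,

$$P\Big\{\Big|\sum_{j\ne k}g_{jk}X_jX_k\Big|\ge C_0x\Big\}\le C_0P\Big\{\Big|\sum_{j\ne k}g_{jk}X_jX_k'\Big|\ge x\Big\}.$$

Let $\varepsilon_k'$ be $\varepsilon_k\mathbf 1\{|\varepsilon_k|\le A\}$ minus its mean, and put $V=\sum\varepsilon_k'e_k$. By the strong law of large numbers,

$$\Big\|\sum\varepsilon_ke_k-V\Big\|_m\le\frac1{A\sqrt n}\sum_{k=1}^n(\varepsilon_k^2+\sigma^2)=O(\sqrt n/A)\quad\text{a.s.}$$

Take $A=\sqrt{n/\log n}$. The first bound in (10) and the Borel–Cantelli lemma give $\|V\|_m=O(\sqrt{\log n})$. Thus $\|\sum\varepsilon_ke_k\|_m=O(\sqrt{\log n})$ a.s.

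Now suppose that $h\le n^{-\delta}$ with $0<\delta\le1$, and take $A=\sqrt n$. The truncation error is $O(1)$ a.s. So is the diagonal part of $\|V\|_m^2$, which is at most $n^{-1}\sum(|\varepsilon_k|+\sigma)^2$. The decoupled version of the off-diagonal part is $\sum_j\varepsilon_j'\alpha_j$, where

$$\alpha_j=\sum_{k\ne j}\varepsilon_k''\langle e_j,e_k\rangle_m$$

and $(\varepsilon_k'')$ is an independent copy of $(\varepsilon_k')$. Put $V''=\sum\varepsilon_k''e_k$. With probability $1-O(n^{-2})$,

$$\|V''\|_m\le C\log n,\qquad \frac1n\sum_j(\varepsilon_j'')^2\le C\log n,\qquad \max_j\sqrt n\,|\alpha_j|\le\frac6\delta .$$

The first two inequalities follow from the first bound in (10). The third follows from the second bound with $b=2$ and $v=\sigma^2n^{-\delta}$, which are valid by (9), and a union bound over $j$. On this event, for large $n$,

$$\sum_j\alpha_j^2\le2h\|V''\|_m^2+2n^{-2}\sum_j(\varepsilon_j'')^2\le n^{-\delta/2}.$$

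Apply (10) conditionally on $(\varepsilon_k'')$, with $b=12/\delta$, $v=\sigma^2n^{-\delta/2}$, and $x=48/\delta^2$. It gives $P\{|\sum\varepsilon_j'\alpha_j|\ge x\}=O(n^{-2})$. By decoupling and the Borel–Cantelli lemma, $\|V\|_m=O(1)$ a.s. In view of (5), we have proved the first result.

**Theorem 1** *Assume (ε1), (w1), and ($\mathfrak A$1), and let $0<h_n\le1$. Then*

$$\mathfrak A(\hat a_n)-\mathfrak A(a_n)=T_{a_n}(\hat a_n-a_n)+R_n,\qquad |R_n|\le L\|\hat a_n-a_n\|_m^2=O\Big(\frac{\log n}{nh_n^{2m+1}}\Big)\quad a.s.$$

*If $h_n\le n^{-\delta}$ for some $\delta>0$, the factor $\log n$ may be omitted.*

The power of $h_n$ cannot be improved in the mean. Take $\mathfrak A=\|\cdot\|_m^2$ and a kernel $W(v)$ with integral one, and let $h_n\to0$, $nh_n\to\infty$. Uniformly over the cells inside $[1/4,3/4]$, we have $\|v_k^{(m)}\|_{L_2}\sim(s_k-s_{k-1})h_n^{-m-1/2}\|W^{(m)}\|_{L_2}$. Hence $ER_n=\sigma^2\sum\|v_k\|_m^2\ge c/(nh_n^{2m+1})$. To go further we change the estimator.

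### The multiscale estimator

We now assume all the conditions above, and $n\ge6$. By the Marcinkiewicz–Zygmund inequality there is $\kappa=\kappa_q\ge1$ such that $[\sum c_i\varepsilon_i]_q\le\kappa(\sum c_i^2)^{1/2}$ for all real $c_i$. In the rest of this section, $C$ does not depend on $n$, $a$, $q$, or the law of the errors. It depends on $\mathfrak A$ only through $L$ and $\nu$.

By (w2), $S(h)a(t)=\int W(t,v)a(t-hv)\,dv$. For $r\le m$,

$$(S(h)a)^{(r)}(t)=\sum_{i=0}^r\binom ri\int\partial_t^{r-i}W(t,v)\,a^{(i)}(t-hv)\,dv.$$

Expand $a^{(i)}(t-hv)$ about $t$ to order $\ell-i$. By the moment conditions, the polynomial parts add up to $a^{(r)}(t)$. By (a1), the Taylor remainder has $L_p$ norm at most $C|hv|^{\beta-i}$. Therefore

$$\|(S(h)a-a)^{(r)}\|_{L_p}\le Ch^{\beta-r},\qquad 0\le r\le m. \tag{11}$$

Divide the sample into three parts according to $i\bmod3$. Within each part, the midpoints between consecutive design points divide $[0,1]$ into cells $I_i$ of length at most $C/n$, with $t_i$ in the closure of $I_i$. Define

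$$Y^l=\sum_{i\equiv l\ (\mathrm{mod}\ 3)}Y(t_i)\mathbf 1_{I_i}\quad(l=0,1,2),\qquad \bar Y=\tfrac13(Y^0+Y^1+Y^2).$$

The three step functions are independent. Since $|a(t_i)-a(t)|\le\int_{I_i}|a'|$ on $I_i$,

$$\|EY^l-a\|_{L_p}\le C/n. \tag{12}$$

For integers $j\ge0$ put

$$S_j=S(2^{-j}),\qquad b_j=S_ja,\qquad w_j=2^{jm}n^{-1/2},\qquad u_j=2^{j/2}w_j .$$

For $\xi_j=S_j(Y^l-a)$ and any nonrandom linear functional $U$,

$$[U\xi_j]_q\le C\kappa\|U\|w_j,\qquad \big[\|\xi_j\|_{m,p}\big]_q\le C\kappa u_j. \tag{13}$$

Indeed, $\|E\xi_j\|_{m,p}\le C2^{jm}/n$ by (7) and (12), and the first inequality follows from (8). The weights of the $\varepsilon_i$ in $\xi_j^{(r)}(t)$ are bounded by $C2^{j(m+1)}/n$ and have absolute sum at most $C2^{jm}$. Thus their squares sum to at most $Cu_j^2$. Since $q\ge p$, Minkowski's integral inequality gives the second inequality.

Choose the levels

$$J_0=\Big\lceil\frac{\log_2n}{2\beta+1}\Big\rceil,\qquad J=\Big\lceil\frac{2\log_2n}{4\beta+1}\Big\rceil,\qquad K^*=\Big\lceil\frac{\log_2n}{2\beta}\Big\rceil ,$$

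so that $J_0\le J\le K^*\le2J$. Put $\rho=2^{-J_0\gamma}$ and $\Delta=2^{-2J\gamma}$. Then $\Delta+\rho^\nu\le r_n$, and

$$\begin{gathered}u_j\le C2^{-j\gamma}\ \ (j\le J_0),\qquad \rho\le Cu_j\ \ (j\ge J_0),\\ w_j\le C2^{-j\gamma}\ \ (j\le K^*),\qquad u_Jw_J\le C\Delta.\end{gathered} \tag{14}$$

Each fine level $j\in[J,2J]$ is paired with a coarser level

$$k(j)=J-\lfloor\theta(j-J)\rfloor\in[0,J],\qquad \theta=\frac{4m+1}{4m+2}.$$

The slope $\theta$ makes both the products of biases and the products of stochastic errors decay geometrically. Since $\theta<1$ and $\theta(m+\frac12)=m+\frac14$,

$$\sum_{j=J}^{2J}\big(2^{-(k(j)+j)\gamma}+u_{k(j)}w_j\big)\le C\Delta\sum_{i\ge0}\big(2^{-(1-\theta)\gamma i}+2^{-i/4}\big)\le C\Delta. \tag{15}$$

Let $x_j=S_jY^0$, $y_j=S_jY^1$, $z_j=S_jY^2$ be the Gasser–Müller estimators from the three parts, and let $x=x_{J_0}$ be the pilot. We estimate the derivative $T_{b_k}$ by

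$$G_k=T_{x_k}\quad(k\le J_0),\qquad G_k=T_x+B_x(y_k-x,\cdot)\quad(J_0<k\le J).$$

For an integer $K\in[J,2J]$ put

$$\begin{aligned}F={}&\mathfrak A(x)+\tfrac12T_x(y_J+z_J-2x)+\tfrac12B_x(y_J-x,z_J-x)\\&+\sum_{j=J+1}^KG_{k(j)}(z_j-z_{j-1}).\end{aligned} \tag{16}$$

The estimator $\hat{\mathfrak A}_{n,K}$ is the average of $F$ over the three cyclic permutations of $(Y^0,Y^1,Y^2)$. It uses neither $\sigma$ nor $M$.

To analyze it, write $\eta_j=y_j-b_j$, $\zeta_j=z_j-b_j$, and $X=\rho+\|x-a\|_{m,p}$. By (11), (13), and (14), $[X]_q\le C\kappa\rho$. For $J_0\le k\le J$ we have $\|b_k-x\|_{m,p}\le CX$. Therefore the functional

$$D_k=T_x+B_x(b_k-x,\cdot)-T_{b_k},$$

which is determined by $Y^0$, satisfies $\|D_k\|\le C\min(X,X^{\nu-1})$. For $k>J_0$ we have $G_k-T_{b_k}=D_k+B_x(\eta_k,\cdot)$. For $k\le J_0$ we have $\|G_k-T_{b_k}\|\le L\|x_k-b_k\|_m$. In both cases, (13) and (14) give

$$\big[\|G_k-T_{b_k}\|\big]_q\le C\kappa u_k. \tag{17}$$

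Call a random variable *negligible* if its absolute value is at most $Z_1+X^{\nu-1}Z_2$, where $[Z_1]_q\le C\kappa^2\Delta$ and $[Z_2]_q\le C\kappa\rho$. By Hölder's inequality, a negligible variable $R$ satisfies $[R]_{q/\nu}\le C\kappa^\nu r_n$. Here and below the triangle inequality for $[\cdot]_{q/\nu}$ holds up to an absolute constant, since $q/\nu\ge2/3$.

*The first line of (16).* With $d=b_J-x$, this line equals

$$\big\{\mathfrak A(x)+T_xd+\tfrac12B_x(d,d)\big\}+\tfrac12(T_{b_J}+D_J)(\eta_J+\zeta_J)+\tfrac12B_x(\eta_J,\zeta_J).$$

By (6), the expression in braces differs from $\mathfrak A(b_J)$ by at most $CX^\nu$. Applying (13) conditionally on $Y^0$, we get

$$\big[X^{1-\nu}D_J(\eta_J+\zeta_J)\big]_q\le C\kappa w_J\le C\kappa\rho .$$

Applying it conditionally on $(Y^0,Y^1)$, we get

$$[B_x(\eta_J,\zeta_J)]_q\le C\kappa^2u_Jw_J\le C\kappa^2\Delta .$$

Thus the first line is $\mathfrak A(b_J)+\frac12T_{b_J}(\eta_J+\zeta_J)$ plus a negligible variable.

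*The sum in (16).* Write $k=k(j)$ and $\delta_j=b_j-b_{j-1}$, so that $\|\delta_j\|_m\le C2^{-j\gamma}$. Then

$$\begin{aligned}G_k(z_j-z_{j-1})={}&T_a\delta_j+T_{b_k}(\zeta_j-\zeta_{j-1})\\&+(T_{b_k}-T_a)\delta_j+(G_k-T_{b_k})(\zeta_j-\zeta_{j-1})+(G_k-T_{b_k})\delta_j .\end{aligned}$$

We bound the three terms in the second line.

- The first is at most $C2^{-(k+j)\gamma}$ in absolute value, by ($\mathfrak A$1) and (11).
- The second has $q$-norm at most $C\kappa^2u_kw_j$, by (13), (17), and the independence of $G_k$ and $Y^2$.
- If $k\le J_0$, the third has $q$-norm at most $C\kappa u_k2^{-j\gamma}\le C\kappa2^{-(k+j)\gamma}$. If $k>J_0$, it equals $B_x(\eta_k,\delta_j)+D_k\delta_j$. Conditioning on $Y^0$ gives $[B_x(\eta_k,\delta_j)]_q\le C\kappa w_k2^{-j\gamma}\le C\kappa2^{-(k+j)\gamma}$. The terms $|D_k\delta_j|$ sum to at most $CX^{\nu-1}\rho$.

By (15), the sum over $j$ of all these terms is negligible.

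The terms $T_a\delta_j$ telescope, and (5) gives

$$\mathfrak A(b_J)+T_a(b_K-b_J)=\mathfrak A(a)+T_a(b_K-a)+O(\Delta).$$

Introduce the nonrandom linear functional

$$\Lambda_K=T_{b_J}S_J+\sum_{j=J+1}^KT_{b_{k(j)}}(S_j-S_{j-1}).$$

Averaging over the permutations, we obtain

$$\hat{\mathfrak A}_{n,K}-\mathfrak A(a)=T_a(b_K-a)+\Lambda_K(\bar Y-a)+R,\qquad [R]_{q/\nu}\le C\kappa^\nu r_n. \tag{18}$$

Take first $K=2J$. The norms of $T_a$ and $T_{b_k}$ are bounded, so $|T_a(b_K-a)|\le C\Delta$. By (7) and (12),

$$|\Lambda_{2J}(E\bar Y-a)|\le C2^{2Jm}/n\le C\Delta. \tag{19}$$

The remaining term is $\Lambda_{2J}(\bar Y-E\bar Y)=\sum c_i\varepsilon_i$, with $c_i=\frac13\Lambda_{2J}\mathbf 1_{I_i}$.

Take next $K=K^*$. Replacing every $T_{b_k}$ in $\Lambda_K$ by $T_a$ turns $\Lambda_K$ into $T_aS_K$. By (13)–(15), this changes $\Lambda_K(\bar Y-a)$ by a variable of $q$-norm at most

$$C\kappa\sum_{j=J}^{K^*}2^{-k(j)\gamma}w_j\le C\kappa\sum_{j=J}^{K^*}2^{-(k(j)+j)\gamma}\le C\kappa\Delta.$$

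Finally, for sub-Gaussian errors one may take $\kappa_q=O(\sqrt q)$. Markov's inequality with $q=2\nu\log n$ and the Borel–Cantelli lemma then turn the moment bounds into almost sure bounds. This completes the proof of the main representation.

**Theorem 2** *Assume (a1), (ε1), (ε2), (w1), (w2), ($\mathfrak A$1), and ($\mathfrak A$2). With the nonrandom weights $c_i=\frac13\Lambda_{2J}\mathbf 1_{I_i}$,*

$$\hat{\mathfrak A}_{n,2J}-\mathfrak A(a)=\sum_{i=1}^nc_i\varepsilon_i+R_n, \tag{20}$$

$$\hat{\mathfrak A}_{n,K^*}-\mathfrak A(a)=T_a(S_{K^*}\bar Y-a)+R_n^*, \tag{21}$$

*where*

$$\sup_{a\in\Sigma}\big([R_n]_{q/\nu}+[R_n^*]_{q/\nu}\big)\le C\kappa_q^\nu\Big(n^{-\frac{4(\beta-m)}{4\beta+1}}+n^{-\frac{\nu(\beta-m)}{2\beta+1}}\Big).$$

*In particular, both remainders are $O_P(r_n)$. For sub-Gaussian errors they are $O(r_n)$ in root mean square and $O(r_n\log^{\nu/2}n)$ almost surely.*

Representation (20) contains no bias term, at the price of a possibly large variance, and is suited to inference. Representation (21) is suited to point estimation.

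## 3. Optimality of the remainder

Define the smallest attainable remainder by

$$\mathcal R_n(\mathfrak A)=\inf_{\tilde A}\ \sup_{a\in\Sigma}\ \inf_{c_1,\dots,c_n\in\mathbb R}\Big[\tilde A-\mathfrak A(a)-\sum_{i=1}^nc_i\varepsilon_i\Big]_2 ,$$

where $\tilde A$ runs over all estimators based on (1). Bounds for the ordinary minimax risk give no lower bound for $\mathcal R_n$, because the linear term is subtracted with knowledge of $a$.

**Theorem 3** *Let the errors be i.i.d. $N(0,\sigma^2)$, and fix $\beta>m$, $\nu\in[2,3]$, $p\ge2$, $M,L>0$, and the sequence of designs. Every functional satisfying ($\mathfrak A$1) and ($\mathfrak A$2) has $\mathcal R_n(\mathfrak A)\le Cr_n$. There is such a functional, not depending on $n$, for which $\mathcal R_n(\mathfrak A)\ge cr_n$ for all large $n$.*

**Proof** The upper bound is (20). For the lower bound, note that the same one of the two terms of $r_n$ is the larger for all $n$. It is therefore enough to find a functional for each term. The value of $L$ is immaterial, since a functional can be multiplied by a constant.

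Fix a nonzero $\phi\in C^\infty(\mathbb R)$ with support in $(0,1)$ and $|\phi|\le1$. For $\omega\in\{-1,0,1\}^N$ put

$$a_\omega(t)=\vartheta N^{-\beta}\sum_{l=1}^N\omega_l\,\phi(Nt-l+1).$$

Since $\|a_\omega^{(i)}\|_{L_p}\le C\vartheta N^{i-\beta}$ for $i\le\ell+1$, all these functions lie in $\Sigma$ for a small fixed $\vartheta\in(0,\sigma/4]$. With $d_N=\vartheta\|\phi^{(m)}\|_{L_2}N^{-\gamma}$,

$$\|a_\omega^{(m)}-a_{\omega'}^{(m)}\|_{L_2}^2=\frac{d_N^2}N\sum_l(\omega_l-\omega_l')^2 .$$

Let $E_\omega$ denote expectation under $a_\omega$, and let $Z_\omega$ be the likelihood ratio of $a_\omega$ to $0$. Let $n_l$ be the number of design points in $((l-1)/N,l/N)$. Then

$$E_0Z_\omega Z_{\omega'}=\exp\Big(\sum_l\alpha_l\omega_l\omega_l'\Big),\qquad \alpha_l=\frac{\vartheta^2}{\sigma^2N^{2\beta}}\sum_i\phi^2(Nt_i-l+1)\le\frac{n_l}{16N^{2\beta}}. \tag{22}$$

Suppose that $\mathfrak A(0)=0$, and take $r>\mathcal R_n(\mathfrak A)$. There are an estimator $\tilde A$ and weights $c_i(a)$ whose remainder has root mean square at most $r$ at every $a\in\Sigma$. In particular, $|E_\omega\tilde A-\mathfrak A(a_\omega)|\le r$. The statistic $R^0=\tilde A-\sum c_i(0)Y(t_i)$ satisfies $E_0(R^0)^2\le r^2$, and

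$$E_\omega\tilde A=\sum_ic_i(0)a_\omega(t_i)+E_0R^0Z_\omega .$$

Integrate this identity against a signed measure $\mu$ of total variation one that is invariant under $\omega\mapsto-\omega$. The first term on the right cancels. By the Cauchy–Schwarz inequality, letting $r\downarrow\mathcal R_n(\mathfrak A)$,

$$\Big|\int\mathfrak A(a_\omega)\,d\mu\Big|\le\mathcal R_n(\mathfrak A)\big(1+(E_0Z_\mu^2)^{1/2}\big),\qquad Z_\mu=\int Z_\omega\,d\mu. \tag{23}$$

*The first term of $r_n$.* Take $\mathfrak A_1(f)=\int_0^1(f^{(m)})^2$, which satisfies ($\mathfrak A$1) and ($\mathfrak A$2) for every $\nu$. Let $N=\lceil n^{2/(4\beta+1)}\rceil$. At least $N/2$ indices have $n_l\le2n/N$. Let $\mu$ assign independent symmetric signs to these coordinates and zero to the others. By (22), with the product taken over these indices,

$$E_0Z_\mu^2=\prod_l\cosh\alpha_l\le\exp\big(n^2N^{-4\beta-1}/128\big)<4 .$$

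Also $\mathfrak A_1(a_\omega)\ge d_N^2/2$ on the support of $\mu$. Hence (23) gives $\mathcal R_n(\mathfrak A_1)\ge d_N^2/6\ge cn^{-4\gamma/(4\beta+1)}$.

*The second term of $r_n$.* Let $\Omega_N=-\Omega_N\subset\{-1,1\}^N$ be a maximal symmetric set with pairwise Hamming distances at least $N/4$. By maximality, the Hamming balls of radius $N/4$ around its points cover the cube. By Hoeffding's inequality each ball contains at most a fraction $e^{-N/8}$ of the cube, so $|\Omega_N|\ge e^{N/8}$.

Given signs $\chi(\omega)=\chi(-\omega)\in\{-1,1\}$, let $\mu$ put mass $\chi(\omega)/|\Omega_N|$ at each $\omega\in\Omega_N$. If $n\le N^{2\beta+1}$, then $E_0Z_\omega^2\le e^{N/16}$ by (22). When the signs of the pairs $\{\omega,-\omega\}$ are drawn independently and uniformly, the mean of $E_0Z_\mu^2$ is

$$\frac1{|\Omega_N|^2}\sum_{\{\omega,-\omega\}}E_0(Z_\omega+Z_{-\omega})^2\le\frac{2e^{N/16}}{|\Omega_N|}\le2e^{-N/16}.$$

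Sum this over $n\le N^{2\beta+1}$. For every $N\ge N_0$ we obtain signs $\chi_N$ such that $E_0Z_\mu^2\le1$ for all these $n$ at once.

Fix an integer $Q$ with $Q^\gamma\ge2$, and let $\mathcal N$ be the set of powers of $Q$ that are at least $N_0$. Take $\Phi\in C^\infty(\mathbb R)$ with $\Phi(0)=1$ and $\Phi=0$ on $[1/16,\infty)$. Define

$$\mathfrak A_2(f)=\sum_{N\in\mathcal N}\ \sum_{\omega\in\Omega_N}\chi_N(\omega)\,d_N^\nu\,\Phi\Big(d_N^{-2}\|f^{(m)}-a_\omega^{(m)}\|_{L_2}^2\Big).$$

A summand is supported where $\|f^{(m)}-a_\omega^{(m)}\|_{L_2}\le d_N/4$. For a given $N$ these supports are disjoint, because the centers are at least $d_N$ apart. For different $N$ they lie in the disjoint shells $\frac34d_N\le\|f^{(m)}\|_{L_2}\le\frac54d_N$. Hence $\mathfrak A_2(0)=0$ and $\mathfrak A_2(a_\omega)=\chi_N(\omega)d_N^\nu$ for $\omega\in\Omega_N$.

The $i$th Fréchet derivative of a summand has norm at most $Cd_N^{\nu-i}$, $0\le i\le3$. Thus the series and the series of first derivatives converge uniformly. Each summand satisfies ($\mathfrak A$1) and ($\mathfrak A$2) with a common constant and with $B$ equal to its second derivative, since

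$$\min\big(d_N^{\nu-2}\|f-g\|_m,\ d_N^{\nu-3}\|f-g\|_m^2\big)\le\|f-g\|_m^{\nu-1}.$$

At most two supports meet a given pair $\{f,g\}$. Therefore $\mathfrak A_2$ satisfies both conditions, with $B$ equal to the sum of the second derivatives.

Given a large $n$, take the least $N\in\mathcal N$ with $N^{2\beta+1}\ge n$. Then (23) gives $\mathcal R_n(\mathfrak A_2)\ge d_N^\nu/2\ge cn^{-\nu\gamma/(2\beta+1)}$. ∎

Since $\mathfrak A_1$ is a polynomial, assuming more than three derivatives of the functional would not lower the worst-case order.

## 4. Consistency

Call $\mathfrak A$ *regular at $a$* if $T_af=\int_0^1gf$ for some $g\in L_2[0,1]$. Part (i) below replaces the bandwidth condition $\log n/(nh_n^{2m+2})\to0$ of [2], for kernels with boundary correction.

**Theorem 4** *Assume (a1), (ε1), (w1), (w2), and ($\mathfrak A$1).*

*(i) If $h_n\to0$ and $nh_n^{2m+1}\to\infty$, then $\mathfrak A(\hat a_n)\to\mathfrak A(a)$ almost surely.*

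*(ii) If (ε2) and ($\mathfrak A$2) also hold, then $\hat{\mathfrak A}_{n,K^*}-\mathfrak A(a)=O_P(n^{-\gamma/(2\beta)})$. If in addition $\mathfrak A$ is regular at $a$, this error is $O_P(n^{-1/2}+r_n)$.*

**Proof** (i) Apply the second bound of Theorem 1 along those $n$ for which $h_n\le n^{-1/(4m+2)}$, and the first bound along the others. This gives $\|\hat a_n-a_n\|_m\to0$ a.s. By (7), (11), and the argument for (12), $\|a_n-a\|_m\le Ch_n^\gamma+C/(nh_n^m)\to0$. The claim follows from the continuity of $\mathfrak A$.

(ii) By (11) and (13), the linear term in (21) is $O_P(2^{-K^*\gamma}+w_{K^*})=O_P(n^{-\gamma/(2\beta)})$, and $r_n$ is of smaller order. In the regular case the mean of this term is $O(n^{-1/2})$, by (11) with $r=0$ and (12). Its variance is $O(1/n)$, because the operators $S_j$ are uniformly bounded on $L_2$. ∎

## 5. Central limit theorem

Let the conditions of Theorem 2 hold with $\beta>\beta^*$, so that both remainders are $o_P(n^{-1/2})$. Suppose that

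$$\int_0^{t_i}\lambda(t)\,dt=\frac in,\qquad i=1,\dots,n, \tag{24}$$

where $\lambda$ is a continuous positive probability density on $[0,1]$. All cells $I_i$ then have length between $c/n$ and $C/n$. Apart from the six end cells, the length is $(3+o(1))/(n\lambda(t_i))$, uniformly in $i$. By Lindeberg's theorem, a standardized sum $\sum c_i\varepsilon_i$ is asymptotically normal if $\max c_i^2/\sum c_i^2\to0$.

*An arbitrary nonzero derivative.* Suppose only that $T_a\ne0$, and put $\Gamma_n^2=\sum c_i^2$ for the weights in (20). Choose a polynomial $\phi$ with $T_a\phi\ne0$. A nonzero multiple of $\phi$ belongs to $\Sigma$, so (11) gives $\Lambda_{2J}\phi\to T_a\phi$. The argument for (19), applied to $\phi$, gives $\sum c_i\phi(t_i)=\Lambda_{2J}\phi+O(\Delta)$. By the Cauchy–Schwarz inequality,

$$\Gamma_n\ge cn^{-1/2}\quad\text{for large }n. \tag{25}$$

Hence $R_n=o_P(\Gamma_n)$. On the other hand, (8) gives $\Gamma_n\le Cw_{2J}\to0$, because $8m<4\beta+1$.

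It remains to check Lindeberg's condition. We have $\Lambda_{2J}f=\int\psi f$, where $\psi(u)$ is obtained by replacing each $S_jf$ by $H_{2^{-j}}(\cdot,u)$. Differentiating in $u$, we get $\|\psi^{(m+1)}\|_\infty\le C2^{2J(2m+2)}$. Since $\int\psi\phi\to T_a\phi$, we also have $\|\psi\|_\infty\ge c$ for large $n$. The Landau–Kolmogorov inequality on $[0,1]$ now gives

$$\|\psi'\|_\infty\le C\Big(\|\psi\|_\infty+\|\psi\|_\infty^{\frac m{m+1}}\|\psi^{(m+1)}\|_\infty^{\frac1{m+1}}\Big)\le C2^{4J}\|\psi\|_\infty\le Cn^{4/5}\|\psi\|_\infty ,$$

where the last step uses $\beta>9/4$. So $|\psi|\ge\|\psi\|_\infty/2$ on an interval of length $cn^{-4/5}$. This interval contains at least $cn^{1/5}$ cells, and each of them has $|c_i|\ge c\|\psi\|_\infty/n$. Since $|c_i|\le C\|\psi\|_\infty/n$ for all $i$, we obtain $\max c_i^2/\Gamma_n^2=O(n^{-1/5})$.

The norming can be estimated. Define $\hat\Gamma_n$ in the same way as $\Gamma_n$, with each $T_{b_k}$ in $\Lambda_{2J}$ replaced by $G_k$. By (8), (17), (15), and (25),

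$$|\hat\Gamma_n-\Gamma_n|\le C\sum_{j=J}^{2J}\|G_{k(j)}-T_{b_{k(j)}}\|\,w_j=O_P(\Delta)=o_P(\Gamma_n).$$

*A regular derivative.* Now let $T_af=\int gf$ with $g\in L_2$, and use (21). Write $h=2^{-K^*}$, so that $h^\beta\le n^{-1/2}$. Let $S'$ be the adjoint of $S(h)$ in $L_2$. For $\phi\in C^\infty$ with support in $(0,1)$, Taylor's formula in $h$ and the moment conditions give, uniformly in $u$,

$$S'\phi(u)=\int\phi(u+hv)W(u+hv,v)\,dv=\phi(u)+o(h^\beta).$$

Such functions are dense in $L_2$ and the operators $S'$ are uniformly bounded, so $S'g\to g$ in $L_2$. Moreover, by (11),

$$\Big|\int g\,(b_{K^*}-a)\Big|\le\Big|\int(g-\phi)(b_{K^*}-a)\Big|+\Big|\int(S'\phi-\phi)\,a\Big|\le\big(C\|g-\phi\|_{L_2}+o(1)\big)n^{-1/2}.$$

Since $\phi$ is arbitrary, the left side is $o(n^{-1/2})$. Together with (12), this shows that

$$\sqrt n\,T_a(S_{K^*}\bar Y-a)=\sum_i\varepsilon_i\,\frac{\sqrt n}3\int_{I_i}S'g+o(1).$$

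The maps $f\mapsto(\frac{\sqrt n}3\int_{I_i}f)_{i\le n}$ from $L_2$ to Euclidean space are bounded uniformly in $n$. For continuous $f$, the largest coordinate tends to zero and the sum of squares tends to $\int f^2/\lambda$. By approximation, the same holds with $S'g$ in place of $f$, the limit being $\int g^2/\lambda$. The two arguments prove the following result.

**Theorem 5** *Let the conditions of Theorem 2 and (24) hold, and let $\beta>\beta^*$.*

*(i) If $T_a\ne0$, then $\Gamma_n\to0$, $\hat\Gamma_n/\Gamma_n\to1$ in probability, and*

$$\frac{\hat{\mathfrak A}_{n,2J}-\mathfrak A(a)}{\hat\Gamma_n}\xrightarrow{d}N(0,\sigma^2).$$

*(ii) If $T_af=\int_0^1gf$ with $g\in L_2$, then*

$$\sqrt n\,\big(\hat{\mathfrak A}_{n,K^*}-\mathfrak A(a)\big)\xrightarrow{d}N\Big(0,\ \sigma^2\int_0^1\frac{g^2(t)}{\lambda(t)}\,dt\Big).$$

Part (ii) requires regularity only at the point $a$. Its variance differs from the expression given in [2, Theorem 3], which can vanish for a nonzero regular linear functional.

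For Gaussian errors and $\beta\le\beta^*$, Theorem 3 excludes, for some functional, any representation whose remainder is $o(n^{-1/2})$ in root mean square uniformly over $\Sigma$. This remains true if only regular points with $\|g\|_{L_2}\le1$ are considered. To see this, run the proof with $\beta^*$ in place of $\beta$; the functions $a_\omega$ still belong to $\Sigma$. At the points used in the proof, $g=0$ for $\mathfrak A_2$, while for $\mathfrak A_1$ we have $g=2(-1)^ma_\omega^{(2m)}$, whose norm is $O(N^{2m-\beta^*})=o(1)$.

## 6. Three examples

Throughout this section we assume (a1), (ε1), (w1), (w2), and (24).

**(a)** The functional $\mathfrak A(f)=\int_0^1(f^2+f'^2)$ from [2] satisfies our conditions with $m=1$, $p=2$, and $\nu=3$, so $\beta^*=9/4$. For $\beta>9/4$,

$$T_af=2\int_0^1(a-a'')f+2a'(1)f(1)-2a'(0)f(0).$$

If $a'(0)=a'(1)=0$, Theorem 5(ii) gives the limiting variance $4\sigma^2\int_0^1(a-a'')^2/\lambda$. Otherwise the functional is not regular at $a$, and Theorem 5(i) still gives a normal limit centered at $\mathfrak A(a)$.

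**(b)** Let

$$\mathfrak A(f)=\int_0^1\varphi\big(t,f(t),\dots,f^{(m)}(t)\big)\,dt.$$

Suppose that $\varphi$ and its derivatives up to order three in the last $m+1$ variables are continuous, and that those of orders two and three are bounded. Taylor's formula for the gradient of $\varphi$ and the Cauchy–Schwarz inequality give ($\mathfrak A$1) and ($\mathfrak A$2) with $\nu=3$ and $p=4$. If (a1) holds with $p=4$ and $E\varepsilon_1^4<\infty$, the remainder is $O_P(n^{-4(\beta-m)/(4\beta+1)})$. Theorem 5 applies for $\beta>2m+1/4$, the threshold known for densities [3, 14]. Its part (i) needs no boundary conditions on $a$ or $\varphi$.

**(c)** Let $\mathcal C$ be a nonempty closed convex subset of $W_m^2$, for instance the set of nondecreasing functions, and put

$$\mathfrak A(f)=\inf_{g\in\mathcal C}\|f-g\|_m^2 .$$

If $\Pi$ is the projection onto $\mathcal C$, then $T_f=2\langle f-\Pi f,\cdot\rangle_m$ is Lipschitz in $f$. The conditions therefore hold with $\nu=p=2$. With errors of finite variance, the remainder is $O_P(n^{-2(\beta-m)/(2\beta+1)})$. For $\beta>2m+1/2$, Theorem 5(i) applies at every $a\in\Sigma$ outside $\mathcal C$.
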